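\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\def\phi{\varphi}

\begin{document}

\title{The range of asymmetric Laplace majorization for log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A log-concave variable with density $f$ is dominated in the convex order by an asymmetric Laplace variable with mode $t$ and maximum $f(t)$, whenever $f(t)>0$. We study this principle in $\R^n$, with majorants of the form $f(t)e^{-\|x-t\|_K}$ for convex $K$. It holds at every $t$ within Mahalanobis distance $2/(\sqrt n+C)$ of the mean, where $C$ is absolute, and for each $n\geq3$ it can fail at a distance less than $2/\sqrt n$. At arbitrary points it holds with a loss of a factor $O(n^{3/2})$ in the maximum.
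\end{abstract}
\maketitle

\section{Introduction}

This article determines how far a majorization principle for log-concave distributions on the line extends to higher dimensions. Gaxiola, Melbourne, Pigno and Pollard \cite[Proposition 3.3 and its proof]{GMPP} showed that if $X$ has a log-concave density $f$ on $\R$ and $f(t)>0$, then $X\prec_{cx}Y$ for an asymmetric Laplace variable $Y$ with mode $t$ and maximum density $f(t)$. Their inequality $2\Var(X)\leq f(t)^{-2}+(\E X-t)^2$ and their sharp upper bound on centered Orlicz norms both rest on this reduction; see also Fradelizi \cite{Fra99}.

Call $Y$ a \emph{Laplace vector with mode $t$} if it has density
\[
 x\mapsto \frac{e^{-\|x-t\|_K}}{n!\,|K|},\qquad \|x\|_K\coloneqq\inf\{s>0:x\in sK\},
\]
for a convex body $K\subseteq\R^n$ containing the origin, possibly on its boundary. For $n=1$ these are exactly the asymmetric Laplace variables, exponentials included. Write $M(X)$ for the maximum of the density of $X$, and
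\[
 d_X(t)\coloneqq|\Cov(X)^{-1/2}(t-\E X)|
\]
for the Mahalanobis distance from $t$ to the mean. Our main result is a pair of matching bounds.

\begin{thm}\label{thm:radius}
There is an absolute constant $C_0$ for which the following hold.
\begin{enumerate}
\item[(i)] If $X$ has a log-concave density $f$ on $\R^n$ and
\[
 d_X(t)\leq\frac{2}{\sqrt n+C_0},
\]
then $X\prec_{cx}Y$ for a Laplace vector $Y$ with mode $t$ and $M(Y)=f(t)$.
\item[(ii)] For every $n\geq3$ there is a log-concave $X$ in $\R^n$ whose unique mode $t$ satisfies
\[
 d_X(t)<\frac{2}{\sqrt n},
\]
and for which no such $Y$ exists.
\end{enumerate}
\end{thm}

Thus for isotropic vectors, the largest centered ball on which the principle is always valid has radius $2/\sqrt n+O(1/n)$. Part (ii) remains true if the convex order is weakened to the pointwise comparison of moment generating functions.

At $t=\E X$, part (i) follows quickly from Ball's construction of convex bodies from log-concave functions \cite{Ball}, and we make no claim of novelty for that case. The particular body we start from was used by Klartag \cite{Kla06} for centered densities. The comparisons usually drawn from it hold up to an absolute factor in the isotropic constant, which is a factor $C^n$ in the density; see \cite[Section 2.5]{BGVV}. The sharp transference of Fradelizi and Mar\'in Sola \cite{FM} concerns the determinant of the covariance, and uses bodies of dimension tending to infinity. For recent work on convex domination by dilates of a fixed law, see \cite{KC}.

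The Orlicz norm bound of \cite{GMPP} needs only a majorant with the same maximum as $X$, wherever its mode may lie. Our second result shows that this weaker principle also fails for $n\geq 3$, and that a polynomial loss restores both principles.

\begin{thm}\label{thm:max}
\leavevmode
\begin{enumerate}
\item[(i)] There is an absolute $c>0$ such that, for every $X$ with log-concave density $f$ on $\R^n$ and every $t\in\R^n$, some Laplace vector $Y$ with mode $t$ satisfies
\[
 X\prec_{cx}Y\qquad\text{and}\qquad M(Y)\geq c\,n^{-3/2}f(t).
\]
\item[(ii)] For every $n\geq3$ there is a log-concave $X$ in $\R^n$ such that every Laplace vector $Y$ with $X\prec_{cx}Y$, whatever its mode, has $M(Y)<M(X)$.
\end{enumerate}
\end{thm}

On the scale $M^{1/n}$ of the isotropic constant, the loss in (i) is $1+O(\log n/n)$. We do not know whether it can be made independent of $n$ on the scale of $M$. We also do not know whether either counterexample has an analog for $n=2$. Part (ii) may be contrasted with the recent preprint \cite{OAI}, whose entropy bound implies that $M^2(X)\det\Cov(X)$ is maximized by a Laplace vector, namely a product of exponentials. Nothing below depends on that preprint.

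Since the convex order controls all Orlicz norms of all marginals at once, we obtain a planar counterpart of \cite[Theorem 1.2]{GMPP}, with the density at the mean in place of the maximum. For a Young function $\psi$ (convex and strictly increasing, with $\psi(0)=0$), let $\|W\|_\psi=\inf\{s>0:\E\psi(|W|/s)\leq1\}$, and define the Orlicz centroid body (cf.\ \cite{LYZ})
\[
 Z_\psi(X)\coloneqq\{y:\langle y,\theta\rangle\leq\|\langle X-\E X,\theta\rangle\|_\psi\text{ for all }\theta\}.
\]

\begin{cor}\label{cor:plane}
For every Young function $\psi$, among vectors $X$ with a log-concave density $f$ on $\R^2$, the quantity $f(\E X)\,|Z_\psi(X)|$ is maximized by $(E_1-E_0,E_2-E_0)$, where the $E_i$ are independent standard exponentials.
\end{cor}

The reduction from polygons to triangles in its proof is the method of Campi, Colesanti and Gronchi \cite{CCG}, which was applied to centroid bodies of convex sets in \cite{CG,CZY}.

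The constant $2$ in Theorem \ref{thm:radius} comes from the following fact about convex bodies. Here $U_K$ denotes a vector uniformly distributed on $K$.

\begin{thm}\label{thm:enlarge}
Let $K\subseteq\R^n$ be a convex body, and let $p$ satisfy
\[
 d_{U_K}(p)<\frac{2\sqrt{n+2}}{n+1}.
\]
Then for every $v>0$ there is a convex body $L\supseteq K$ such that $L\setminus K$ has volume $v$ and centroid $p$. For odd $n$ the constant cannot be increased, as the simplex shows.
\end{thm}

The proof uses projective perturbations, a tool we borrow from Klartag's work on the volume product \cite{Kla18}; see also \cite{BST}.

The paper is arranged as follows. Section \ref{sec:def} fixes notation and records the known results we use. Section \ref{sec:near} proves part (i) of Theorems \ref{thm:radius} and \ref{thm:max}, along with Corollary \ref{cor:plane}. Section \ref{sec:simplex} constructs the two counterexamples. Section \ref{sec:enlarge}, which does not rely on Section \ref{sec:near}, proves Theorem \ref{thm:enlarge}.

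\section{Definitions}\label{sec:def}

A convex body is a compact convex set with non-empty interior, and $|A|$ is the Lebesgue measure of a set $A$. A vector $X$ is log-concave if it has a Lebesgue density $f=e^{-V}$ with $V:\R^n\to\R\cup\{\infty\}$ convex. We write $X\sim f$, and take $f$ upper semicontinuous. For integrable vectors, $X\prec_{cx}Y$ means that
\[
 \E\phi(X)\leq\E\phi(Y)
\]
for every convex $\phi:\R^n\to\R$, the value $+\infty$ being allowed. This forces $\E X=\E Y$.

Throughout, $\Gamma$ has density $s^ne^{-s}/n!$ on $(0,\infty)$ and is independent of all other variables, and
\[
 \widehat\phi(y)\coloneqq\E\phi(\Gamma y).
\]
Note that $\E\Gamma=n+1$ and $\E\Gamma^2=(n+1)(n+2)$.

\begin{lem}\label{lem:rep}
If $K$ is a convex body containing $0$, then $\Gamma U_K$ has density $e^{-\|x\|_K}/(n!|K|)$. If $K$ is a simplex with vertices $v_0,\dots,v_n$, then $\Gamma U_K$ has the law of $\sum_iE_iv_i$, with $E_i$ independent standard exponentials.
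\end{lem}

\begin{proof}
Since $e^{-\|x\|_K}=\int_0^\infty e^{-s}\mathbf 1_{sK}(x)\,ds$, we have $\int\phi(x)e^{-\|x\|_K}dx=n!\int_K\widehat\phi$. For the second claim, $\sum_i E_i$ has the law of $\Gamma$ and is independent of $(E_0,\dots,E_n)/\sum_iE_i$, which is uniform on the probability simplex.
\end{proof}

By Cauchy--Schwarz, $d_X(0)^2$ is the supremum of $(\E u(X))^2/\Var u(X)$ over non-zero linear functionals $u$. It follows that
\begin{equation}\label{eq:q}
 q(X)\coloneqq\sup_u\frac{(\E u(X))^2}{\E u(X)^2}=\frac{d_X(0)^2}{1+d_X(0)^2}.
\end{equation}
In particular, for $p=0$ the hypothesis of Theorem \ref{thm:enlarge} reads
\begin{equation}\label{eq:qbound}
 q(U_K)<\frac{4(n+2)}{(n+3)^2}.
\end{equation}

We will use the following known facts.

\begin{lem}\label{lem:known}
Let $X\sim f=e^{-V}$ be log-concave in $\R^n$.
\begin{enumerate}
\item[(a)] If $0$ is interior to the support of $f$, then $x\mapsto\left(\int_0^\infty r^nf(rx)\,dr\right)^{-1/(n+1)}$ is the gauge of a convex body with $0$ in its interior.
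\item[(b)] $\Var V(X)\leq n$.
\item[(c)] $f(\E X)\geq e^{-n}M(X)$.
\item[(d)] For linear $u$, $\E|u(X)-\E u(X)|\geq\frac14\sqrt{\Var u(X)}$ and $\E u(X)^4\leq C(\E u(X)^2)^2$, with $C$ absolute.
\end{enumerate}
\end{lem}

Part (a) is Ball's theorem \cite{Ball}; see \cite[Section 2.5]{BGVV} for functions that are not even. Part (b) is the varentropy bound of Nguyen and Wang, see \cite{FMW}, and (c) is due to Fradelizi \cite{Fra97}. Part (d) is classical. It follows, for instance, from the cases $p=1,2,4$ of \cite[Corollary 3.9]{GMPP}, applied to the log-concave variable $u(X)$.

Finally we recall the Minkowski--Radon inequality \cite[\S34]{BF}.

\begin{lem}\label{lem:MR}
If an affine function is non-negative on a convex body in $\R^n$, then its value at the centroid is at least $\frac1{n+1}$ times its maximum on the body.
\end{lem}

\section{Points near the mean}\label{sec:near}

Let $X\sim f=e^{-V}$ be log-concave, with $0$ interior to its support. By Lemma \ref{lem:known}(a) there is a convex body $K$, with $0$ in its interior, such that $g(x)\coloneqq f(0)e^{-\|x\|_K}$ satisfies
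\begin{equation}\label{eq:ball}
 \int_0^\infty r^nf(rx)\,dr=\int_0^\infty r^ng(rx)\,dr=\frac{n!\,f(0)}{\|x\|_K^{n+1}},\qquad x\neq0.
\end{equation}
Integrating in polar coordinates,
\begin{equation}\label{eq:hom}
 \int Hf=\int Hg\quad\text{for $H$ continuous and positively homogeneous of degree one.}
\end{equation}
In general $g$ is not a probability density, and we set $m\coloneqq\int g=n!f(0)|K|$. The density crossing argument of \cite{KN,GMPP}, applied on each ray, shows that $g$ becomes a majorant once the missing mass is placed at the origin.

\begin{prop}\label{prop:atom}
We have $m\leq1$, and for every convex $\phi$,
\[
 \E\phi(X)\leq\int\phi g+(1-m)\phi(0).
\]
\end{prop}

\begin{proof}
Fix a unit vector $\theta$. The function $r\mapsto\log f(r\theta)-\log g(r\theta)$ is concave and vanishes at $0$, so $\{r\geq0:f(r\theta)\geq g(r\theta)\}$ is an interval containing $0$. Thus $r^n(g-f)(r\theta)$ changes sign at most once, from negative to positive, and it has integral zero by \eqref{eq:ball}. Hence
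\[
 \int_0^\infty\chi(r)r^nf(r\theta)\,dr\leq\int_0^\infty\chi(r)r^ng(r\theta)\,dr
\]
for non-decreasing $\chi$ of constant sign. Taking $\chi(r)=-1/r$ and integrating over $\theta$ gives $m\leq1$.

By \eqref{eq:hom} the claimed inequality is an equality for affine $\phi$. After subtracting a supporting affine function we may therefore assume $\phi\geq0=\phi(0)$. Then $\chi(r)=\phi(r\theta)/r$ is non-negative and non-decreasing, and integrating over $\theta$ finishes the proof.
\end{proof}

Theorem \ref{thm:enlarge} will allow us to absorb the atom by enlarging $K$. To keep the sharp constant we need the origin to be almost as central for $K$ as it is for $X$.

\begin{lem}\label{lem:transfer}
If $X$ is log-concave and $d_X(0)<1/8$, then $0$ is interior to the support of $X$, and
\[
 q(U_K)\leq e^{C_1/\sqrt n}\,q(X)
\]
for an absolute constant $C_1>0$.
\end{lem}

\begin{proof}
Write $\mu=\E X$, $h=\E V(X)$ and $N=n+1$. The compact convex set
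\[
 \{\E[s(X)(X-\mu)]: s\text{ measurable},\ |s|\leq1/2\}
\]
has support function $\frac12\E|\langle\theta,X-\mu\rangle|\geq\frac18\sqrt{\Var\langle\theta,X\rangle}$, by Lemma \ref{lem:known}(d). It therefore contains $t-\mu$ whenever $d_X(t)\leq1/8$. For the corresponding $s$, the weight $W=1+s(X)-\E s(X)$ is non-negative, with $\E W=1$ and $\E[WX]=t$. Jensen's inequality and Lemma \ref{lem:known}(b) give
\begin{equation}\label{eq:V0}
 V(t)\leq\E[WV(X)]=h+\E[s(X)(V(X)-h)]\leq h+\tfrac12\sqrt n.
\end{equation}
In particular $V$ is finite near $0$, so that $K$, $g$ and $m$ are defined.

Let $u$ be a non-zero linear functional. Since $\Gamma U_K\sim g/m$ and $\int ug=\E u(X)$,
\begin{equation}\label{eq:ratio}
 \frac{(\E u(U_K))^2}{\E u(U_K)^2}=\frac{n+2}{n+1}\cdot\frac{(\E u(X))^2}{m\int u^2g}.
\end{equation}
We bound the two factors of the last denominator in turn.

By \eqref{eq:hom}, $\E\|X\|_K=\int\|x\|_K\,g(x)\,dx=nm$. The relative entropy of $f$ with respect to the probability density $m^{-N}g(x/m)$ is non-negative, so $h\leq N\log m-\log f(0)+n$. That is,
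\begin{equation}\label{eq:m}
 m\geq\big(f(0)e^{h-n}\big)^{1/N}.
\end{equation}

Next let $F(x)=\min\{f(x),f(0)\}$. Since $f(rx)\geq F(x)$ for $0\leq r\leq1$, \eqref{eq:ball} gives $\|x\|_K^{-N}\geq F(x)/(N!f(0))$. Integrating along rays, and then applying \eqref{eq:hom} to $H=u^2/\|\cdot\|_K$, we get
\begin{equation}\label{eq:second}
 \int u^2g=N\int\frac{u^2g}{\|\cdot\|_K}=N\,\E\frac{u(X)^2}{\|X\|_K}\geq\frac{N}{(N!f(0))^{1/N}}\,\E\big[u(X)^2F(X)^{1/N}\big].
\end{equation}
Put $T=|V(X)-h|+\frac12\sqrt n$, so that $e^hF(X)\geq e^{-T}$ by \eqref{eq:V0}. Multiply \eqref{eq:m} by \eqref{eq:second}, and use $N!\leq N^{N+1/2}e^{-n}$ and Jensen's inequality, to obtain
\[
 m\int u^2g\geq N^{-\frac1{2N}}\E\big[u(X)^2e^{-T/N}\big]\geq N^{-\frac1{2N}}\,\E u(X)^2\,\exp\left(-\frac{\E[u(X)^2T]}{N\,\E u(X)^2}\right).
\]
By Cauchy--Schwarz and Lemma \ref{lem:known}(b),(d), $\E[u(X)^2T]\leq C'\sqrt n\,\E u(X)^2$ with $C'$ absolute. Substituting in \eqref{eq:ratio} and taking the supremum over $u$ proves the lemma.
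\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}(i)]
Translate so that $t=0$. Let $C_2=(C_1+5)/2$ and $C_0=\max\{16,e^{C_2}\}$. Then $d_X(0)<1/8$. Convexity of the exponential gives $\sqrt n\,e^{C_2/\sqrt n}\leq\sqrt n+C_0$, so by \eqref{eq:q} and Lemma \ref{lem:transfer},
\[
 q(U_K)\leq e^{C_1/\sqrt n}d_X(0)^2\leq\frac4ne^{-5/\sqrt n}\leq\frac4{n+5}<\frac{4(n+2)}{(n+3)^2}.
\]
This is \eqref{eq:qbound}. Since $m\leq 1$, Theorem \ref{thm:enlarge} provides a convex body $L\supseteq K$ with
\[
 n!f(0)|L|=1\qquad\text{and}\qquad\int_{L\setminus K}y\,dy=0,
\]
where we take $L=K$ if $m=1$. Then $Y=\Gamma U_L$ is a Laplace vector with mode $0$ and $M(Y)=f(0)$. For convex $\phi$, the function $\widehat\phi$ lies above an affine function taking the value $\phi(0)$ at the origin. Hence
\[
 \E\phi(Y)=\int\phi g+n!f(0)\int_{L\setminus K}\widehat\phi\geq\int\phi g+(1-m)\phi(0)\geq\E\phi(X),
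\]
by Proposition \ref{prop:atom}.
\end{proof}

An arbitrary point can be brought close to the mean by spreading $X$ in a single direction.

\begin{proof}[Proof of Theorem \ref{thm:max}(i)]
Let $\mu=\E X$ and $A=\sqrt n+C_0$. Put $\widetilde X=X+\xi(\mu-t)$, with $\xi$ uniform on $[-A,A]$ and independent of $X$. Then $X\prec_{cx}\widetilde X$ by Jensen's inequality, and $\widetilde X$ has the density
\[
 \widetilde f(x)=\frac1{2A}\int_{-A}^Af(x+s(\mu-t))\,ds,
\]
which is log-concave by Pr\'ekopa's theorem. For linear $u$ we have $\Var u(\widetilde X)\geq A^2u(\mu-t)^2/3$, so $d_{\widetilde X}(t)\leq\sqrt3/A$. Theorem \ref{thm:radius}(i) gives a Laplace vector $Y$ with mode $t$ such that $\widetilde X\prec_{cx}Y$ and $M(Y)=\widetilde f(t)$. By log-concavity and Lemma \ref{lem:known}(c),
\[
 \widetilde f(t)\geq\frac1{2A}\int_0^1f(t)^{1-s}f(\mu)^s\,ds\geq\frac{f(t)}{2A}\int_0^1e^{-ns}\,ds\geq\frac{f(t)}{2(\sqrt n+C_0)(n+1)}.\qedhere
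\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plane}]
By Lemma \ref{lem:rep}, the proposed maximizer is $\Gamma U_\Delta$ for a triangle $\Delta$ with centroid $0$. If $\|\Gamma\|_\psi=\infty$ its Orlicz centroid body is $\R^2$, so assume $\|\Gamma\|_\psi<\infty$. Consider the affine invariant
\[
 \mathcal A(L)=\frac{|Z_\psi(\Gamma(U_L-\E U_L))|}{2|L|}.
\]
Theorem \ref{thm:radius}(i) at $t=\E X$ gives $X-\E X\prec_{cx}\Gamma U_L$ with $f(\E X)=1/(2|L|)$, and necessarily $\E U_L=0$. Thus $Z_\psi(X)\subseteq Z_\psi(\Gamma U_L)$ and $f(\E X)|Z_\psi(X)|\leq\mathcal A(L)$. It remains to show that triangles maximize $\mathcal A$.

Exhaust the interior of $L$ by increasing polygons $P_j$. By monotone convergence, $\|\Gamma\langle U_{P_j}-\E U_L,\theta\rangle\|_\psi$ tends to $\|\Gamma\langle U_L-\E U_L,\theta\rangle\|_\psi$ for every $\theta$. As $\E U_{P_j}\to\E U_L$, it follows that $\mathcal A(P_j)\to\mathcal A(L)$. So it suffices to treat a polygon $P$ with at least four vertices.

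Let $a,v,b$ be consecutive vertices, and let $P_\tau$ be obtained by moving $v$ to $v+\tau(b-a)$. It is convex for $\tau$ in a compact interval around $0$, and has fewer vertices than $P$ at both endpoints. Moreover $P_\tau$ is the image of $P$ under the area preserving map $y\mapsto y+\tau\alpha(y)(b-a)$, where $\alpha$ is the barycentric coordinate of $v$ on the triangle $avb$ and is zero elsewhere. Hence $Z_\psi(\Gamma(U_{P_\tau}-\E U_{P_\tau}))$ is the image of the fixed compact convex set
\[
 Z_\psi\big(\Gamma\,(U_P-\E U_P,\ \alpha(U_P)-\E\alpha(U_P))\big)\subseteq\R^3
\]
under $(y,s)\mapsto y+\tau s(b-a)$. The area of such an image is a convex function of $\tau$, by a theorem of Rogers and Shephard \cite{RS}. Thus $\mathcal A(P_\tau)$ attains its maximum at an endpoint, and induction on the number of vertices completes the proof.
\end{proof}

\section{The truncated simplex}\label{sec:simplex}

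In this section $n\geq3$, and $\Delta$ is a simplex with vertices $v_0,\dots,v_n$ and barycentric coordinates $b_0,\dots,b_n$, viewed as affine functions on $\R^n$. For $0\leq\delta\leq1/2$ let
\[
 \Delta_\delta\coloneqq\Delta\cap\{b_0\leq1-\delta\}.
\]
The cap $\Delta\setminus\Delta_\delta$ has volume $\delta^n|\Delta|$ and lies within $O(\delta)$ of $v_0$. Implied constants may depend on $\Delta$ and on the function being integrated, but not on $\delta$, $\eps$ or $L$.

Our examples have tails that force a majorant to come from a slight enlargement of $\Delta_\delta$. We first show that convexity restricts where the added volume can go.

\begin{lem}\label{lem:rigid}
Let $0<\eps\leq1$, and let $L\supseteq\Delta_\delta$ be a convex body with $|L\setminus\Delta_\delta|\leq\eps$.
\begin{enumerate}
\item[(a)] For every $j$, $b_j\geq-2\eps/|\Delta|$ on $L$.
\item[(b)] If $u$ is an affine function whose values $u_i=u(v_i)$ satisfy
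\begin{equation}\label{eq:ucond}
 \sum_iu_i+\max_iu_i-\min_iu_i\leq0,
\end{equation}
then $\int_{L\setminus\Delta}u\leq O(\eps(\eps+\delta))$.
\end{enumerate}
\end{lem}

\begin{proof}
The facet $F_j=\Delta_\delta\cap\{b_j=0\}$ has at least half the area of the corresponding facet of $\Delta$. If $y\in L$ and $b_j(y)<0$, the pyramid with base $F_j$ and apex $y$ lies in $L$, meets $\Delta$ only in its base, and has volume at least $\frac12|b_j(y)||\Delta|$. This proves (a).

Up to a null set, $L\setminus\Delta$ is the union of the convex sets $L_j=L\cap\{b_j\leq0\}$, each of volume at most $\eps$. By (a), $L$ lies in a fixed bounded set and $|L_i\cap L_j|=O(\eps^2)$ for $i\neq j$. It is therefore enough to prove that $u(z)\leq O(\eps+\delta)$ when $|L_j|>0$ and $z$ is the centroid of $L_j$.

For $i\neq j$, the function $b_i+2\eps/|\Delta|$ is non-negative on $L_j$, and its maximum there is at least $1-\delta$ because $L_j\supseteq F_j$. Lemma \ref{lem:MR} gives $b_i(z)\geq\frac1{n+1}-O(\eps+\delta)$. Consequently the numbers
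\[
 \pi_j=(n+1)b_j(z),\qquad\pi_i=(n+1)b_i(z)-1\quad(i\neq j)
\]
are all at least $-O(\eps+\delta)$, and their sum is $1$. Thus
\[
 (n+1)u(z)=\sum_iu_i-u_j+\sum_i\pi_iu_i\leq\sum_iu_i-\min_iu_i+\max_iu_i+O(\eps+\delta),
\]
and (b) follows from \eqref{eq:ucond}.
\end{proof}

\begin{definition}\label{def:example}
Suppose $0\in\Delta$ and $v_0\neq0$, and write $\beta_i=b_i(0)$. For $0<\delta<\min\{\frac12,1-\beta_0\}$, let $X_\delta$ have density proportional to $e^{-V_\delta}$, where
\[
 V_\delta(x)=\max\left\{\|x\|_\Delta,\ \frac{b_0(x)-\beta_0-\delta}{1-\beta_0-\delta}\right\}.
\]
\end{definition}

The vector $X_\delta$ is log-concave, with unique mode $0$. For the rest of this section we put
\[
 \eps=(1-e^{-1})\delta^n|\Delta|,
\]
take $\delta$ small enough that $\eps\le 1$, and let $\Gamma'$ have the density
\[
 \frac{(s^n-(s-1)_+^n)e^{-s}}{n!\,(1-e^{-1})},\qquad s>0.
\]
Direct integration gives
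\begin{equation}\label{eq:gammaprime}
 \E\Gamma'=n+1-\frac1{e-1},\qquad\E(1-\Gamma')_+=\frac e{e-1}\,\E(1-\Gamma)_+.
\end{equation}

\begin{lem}\label{lem:example}
We have $1/M(X_\delta)=n!(|\Delta_\delta|+\eps)$, and for Lipschitz $\phi$,
\begin{equation}\label{eq:expansion}
 (|\Delta_\delta|+\eps)\,\E\phi(X_\delta)=\int_{\Delta_\delta}\widehat\phi+\eps\,\E\phi(\Gamma'v_0)+O(\eps\delta).
\end{equation}
If $Y=z+\Gamma U_L$ is a Laplace vector with $X_\delta\prec_{cx}Y$, then $L\supseteq\Delta_\delta$. If in addition $M(Y)\geq M(X_\delta)$, then $|L\setminus\Delta_\delta|\leq\eps$, with equality when $M(Y)=M(X_\delta)$.
\end{lem}

\begin{proof}
For $s>0$, the set $A_s=\{V_\delta\leq s\}$ equals $s\Delta_{\delta(1-1/s)_+}$. It contains $s\Delta_\delta$, and $A_s\setminus s\Delta_\delta$ has volume $\delta^n|\Delta|(s^n-(s-1)_+^n)$ and lies within $O(s\delta)$ of $sv_0$. Since $e^{-V_\delta}=\int_0^\infty e^{-s}\mathbf 1_{A_s}\,ds$, this gives the value of $M(X_\delta)$ and \eqref{eq:expansion}. It also shows that $V_\delta\leq\|\cdot\|_{\Delta_\delta}$.

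Suppose $\Delta_\delta\not\subseteq L$. As $0\in L$, there is a linear $u$ with $\max_Lu<1<\max_{\Delta_\delta}u$. Then $\E e^{u(Y)}$ is finite, while $\E e^{u(X_\delta)}$ is at least a positive multiple of $\E e^{\Gamma u(U_{\Delta_\delta})}=\infty$. This contradicts $X_\delta\prec_{cx}Y$. The last claim follows from $1/M(Y)=n!|L|$.
\end{proof}

So $X_\delta$ carries its excess mass near $\Gamma'v_0$, whereas volume added to $\Delta_\delta$ inside the cap puts mass near $\Gamma v_0$. The two identities in \eqref{eq:gammaprime} measure this discrepancy, and each leads to a counterexample.

\begin{proof}[Proof of Theorem \ref{thm:radius}(ii)]
Let $k=\lfloor n/2\rfloor\geq1$ and $l=\lceil n/2\rceil\geq2$, and let $u$ be the affine function with vertex values
\[
 \mathbf u=(u_0,\dots,u_n)=\big(0,\underbrace{l-1,\dots,l-1}_{k},\underbrace{-(k+1),\dots,-(k+1)}_{l}\big).
\]
Then $\sum_iu_i=-n$ and $\max_iu_i-\min_iu_i=n$, so \eqref{eq:ucond} holds. Also $|\mathbf u|^2=n(kl+1)$.

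We first choose the position of the origin in $\Delta$, that is, the vector $\beta=(\beta_0,\dots,\beta_n)$. By dominated convergence, as $\delta\to0$ the mean and covariance of $X_\delta$ tend to those of $X_0=\sum_iE_iv_i$. As $\theta$ ranges over $\R^n$, the vector $(\langle\theta,v_i\rangle)_i$ ranges over $\beta^\perp\subseteq\R^{n+1}$. Writing $\mathbf 1=(1,\dots,1)$ and $P$ for orthogonal projection,
\[
 d_{X_0}(0)^2=\sup_{\theta\ne0}\frac{(\sum_i\langle\theta,v_i\rangle)^2}{\sum_i\langle\theta,v_i\rangle^2}=|P_{\beta^\perp}\mathbf 1|^2.
\]
The vector $P_{\mathbf u^\perp}\mathbf 1=\mathbf 1+\mathbf u/(kl+1)$ has positive entries, because $l\geq2$. If $\beta$ is proportional to it, then $u(0)=\langle\beta,\mathbf u\rangle=0$ and $P_{\beta^\perp}\mathbf 1=-\mathbf u/(kl+1)$, so that
\[
 d_{X_0}(0)^2=\frac n{kl+1}<\frac4n.
\]
Perturbing this choice slightly, we fix $\beta$ with positive entries such that $u(0)>0$ and $d_{X_0}(0)<2/\sqrt n$. Then $d_{X_\delta}(0)<2/\sqrt n$ for all small $\delta$.

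Suppose that $X_\delta\prec_{cx}\Gamma U_L$ and $M(\Gamma U_L)=M(X_\delta)$. By Lemma \ref{lem:example}, $L\supseteq\Delta_\delta$ and $|L|=|\Delta_\delta|+\eps$. The two means agree, so \eqref{eq:expansion} for linear $\phi$, together with \eqref{eq:gammaprime}, shows that $L\setminus\Delta_\delta$ has centroid
\[
 (1-\gamma)v_0+O(\delta),\qquad\gamma=\frac1{(n+1)(e-1)}.
\]
As $u(v_0)=0$, we get
\[
 \int_{L\setminus\Delta_\delta}u=\eps\,\gamma\,u(0)+O(\eps\delta).
\]
On the other hand $u=O(\delta)$ on the cap, so Lemma \ref{lem:rigid}(b) bounds the same integral above by $O(\eps\delta)$. Since $u(0)>0$, this is impossible for small $\delta$.
\end{proof}

This argument used only the equality of the means and the finiteness of exponential moments. It therefore also excludes $\E e^{\langle\theta,X_\delta\rangle}\leq\E e^{\langle\theta,Y\rangle}$ for all $\theta$, as stated in the introduction.

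When the mode of $Y$ is free, the means can be matched by a translation. We then use a test function concentrated near an edge of $\Delta$, which small translations barely affect.

\begin{proof}[Proof of Theorem \ref{thm:max}(ii)]
Take $\Delta=\operatorname{conv}\{0,e_1,\dots,e_n\}$ and $v_0=e_1$, so that $X_\delta$ has density proportional to
\[
 \exp\left(-\max\left\{x_1+\dots+x_n,\frac{x_1-\delta}{1-\delta}\right\}\right),\qquad x\in[0,\infty)^n.
\]
Suppose that, along a sequence $\delta\to0$, there are Laplace vectors $Y=z+\Gamma U_L$ with $X_\delta\prec_{cx}Y$ and $M(Y)\geq M(X_\delta)$. By Lemma \ref{lem:example}, $L\supseteq\Delta_\delta$ and $|L\setminus\Delta_\delta|\leq\eps$. By \eqref{eq:expansion} and Lemma \ref{lem:rigid}(a), both $\E X_\delta$ and $\E[\Gamma U_L]$ equal $\E[\Gamma U_{\Delta_\delta}]+O(\eps)$. Hence $z=O(\eps)$.

Fix $\eta\in(0,1)$, write $w(x)=x_2+\dots+x_n$, and consider the convex function
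\[
 \phi(x)=\big(1-x_1-w(x)/\eta\big)_+.
\]
Below, $C$ depends only on $n$, while $o(\eps)$ refers to $\delta\to0$ with $\eta$ fixed. Set
\[
 a=\widehat\phi(e_1)=\E(1-\Gamma)_+>0,\qquad I=\int_{\Delta_\delta}\widehat\phi,\qquad J=\int_L\E\phi(z+\Gamma y)\,dy=|L|\,\E\phi(Y).
\]
By \eqref{eq:gammaprime}, \eqref{eq:expansion} and $|L|\geq|\Delta_\delta|$, the inequality $\E\phi(X_\delta)\leq\E\phi(Y)$ implies
\begin{equation}\label{eq:IJ}
 I+\frac e{e-1}\,a\eps+o(\eps)\leq(1+C\eps)J.
\end{equation}

For $x$ in the orthant and $\delta$ small,
\[
 \phi(x)\leq\mathbf 1_{\{w(x)\leq\eta\}},\qquad\phi(z+x)\leq\phi(x)+\frac{C\eps}\eta\mathbf 1_{\{w(x)\leq2\eta\}}.
\]
By Lemma \ref{lem:rep}, $\mathbb P(w(\Gamma U_\Delta)\leq2\eta)\leq(2\eta)^{n-1}$. Thus $I\leq C\eta^{n-1}$, and $\Delta_\delta$ contributes at most $I+C\eps\eta^{n-2}$ to $J$.

On $L\setminus\Delta_\delta$ we may replace the integrand of $J$ by the Lipschitz function $\widehat\phi$, at a cost of $o(\eps)$. The part of $L$ in the cap then contributes at most $a\eps+o(\eps)$. By Lemma \ref{lem:rigid}(a), $L\setminus\Delta$ lies within $C\eps$ of $\partial\Delta$, so it contributes at most $C\eps\int_{\partial\Delta}\widehat\phi+o(\eps)$, the integral being taken with respect to surface measure. Inserting these bounds in \eqref{eq:IJ}, dividing by $\eps$ and letting $\delta\to0$, we find
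\[
 \frac a{e-1}\leq C\eta^{n-2}+C\int_{\partial\Delta}\widehat\phi.
\]
Now let $\eta\to0$. On $\Delta$ we have $\widehat\phi(y)\leq\mathbb P(\Gamma w(y)\leq\eta)$, which tends to $0$ unless $y$ is on the edge $[0,e_1]$. Because $n\geq3$, this edge has surface measure zero and $\eta^{n-2}\to0$. So the right side tends to $0$, whereas $a>0$ does not depend on $\eta$. This contradiction shows that $X_\delta$ has the required property for all small $\delta$.
\end{proof}

\section{Enlargements and centroids}\label{sec:enlarge}

It remains to prove Theorem \ref{thm:enlarge}. We begin by adding a small amount of volume.

\begin{lem}\label{lem:local}
Let $L$ be a convex body with $d_{U_L}(p)<2\sqrt{n+2}/(n+1)$. Then there are convex bodies $L'\supseteq L$ for which $L'\setminus L$ has centroid $p$ and arbitrarily small positive volume.
\end{lem}

\begin{proof}
The statement is affine invariant, so assume that $U=U_L$ has mean zero and identity covariance. Then $(n+1)|p|<2\sqrt{n+2}$. For a unit vector $\theta$, let $z_\theta$ minimize $\langle\theta,\cdot\rangle$ on $L$, and define
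\[
 H_\theta=-\langle\theta,z_\theta\rangle>0,\qquad a_\theta(y)=1+\frac{\langle\theta,y\rangle}{H_\theta},\qquad\xi_\theta(y)=a_\theta(y)(y-z_\theta).
\]
The affine function $a_\theta$ is non-negative on $L$ and vanishes at $z_\theta$, and the latter gives $\dv\xi_\theta=(n+1)a_\theta$. Since $\E a_\theta(U)=1$ and $\E[a_\theta(U)U]=\theta/H_\theta$, we have $\E\dv\xi_\theta(U)=n+1$ and
\[
 w_\theta\coloneqq\E\big[\xi_\theta(U)+(U-p)\dv\xi_\theta(U)\big]=\frac{n+2}{H_\theta}\,\theta-z_\theta-(n+1)p.
\]
By the inequality between the arithmetic and geometric means,
\[
 \langle\theta,w_\theta\rangle=\frac{n+2}{H_\theta}+H_\theta-(n+1)\langle\theta,p\rangle\geq2\sqrt{n+2}-(n+1)|p|>0.
\]
By compactness of the sphere there are $\theta_1,\dots,\theta_k$ such that every non-zero vector has positive inner product with some $w_{\theta_i}$. We shorten the subscript $\theta_i$ to $i$. The convex cone generated by the $w_i$ is then all of $\R^n$. Writing $-\sum_iw_i$ as a non-negative combination of them, we obtain $\lambda^*\in(0,\infty)^k$ with $\sum_i\lambda_i^*w_i=0$.

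For $\lambda\in\R^k$ near $0$, consider the projective map
\[
 S_\lambda(y)=\frac{y+\sum_i\lambda_ia_i(y)z_i}{1+\sum_i\lambda_ia_i(y)}.
\]
It has a projective inverse $T_\lambda$, which is smooth in $(\lambda,y)$ for $y$ in a fixed ball containing $L$. Moreover $T_0$ is the identity and $\partial_{\lambda_i}T_\lambda|_{\lambda=0}=\xi_i$. The set $L_\lambda=T_\lambda(L)$ is a convex body. When all $\lambda_i\geq0$ and $y\in L$, the point $S_\lambda(y)$ is a convex combination of $y$ and the $z_i$. In that case $S_\lambda(L)\subseteq L$, and so $L\subseteq L_\lambda$.

Let
\[
 \Psi(\lambda)=\int_{L_\lambda}(y-p)\,dy-\int_L(y-p)\,dy.
\]
Changing variables by $T_\lambda$ shows that $\Psi(\lambda)$ and $|L_\lambda|$ are smooth in $\lambda$, with partial derivatives at $0$ equal to $|L|w_i$ and $(n+1)|L|$ respectively. Thus $D\Psi(0)$ is surjective and has $\lambda^*$ in its kernel. The implicit function theorem gives a curve $\lambda(\tau)=\tau\lambda^*+o(\tau)$ on which $\Psi=0$. For small $\tau>0$ its coordinates are positive, so $L'=L_{\lambda(\tau)}$ contains $L$. The volume of $L'\setminus L$ is $\tau(n+1)|L|\sum_i\lambda_i^*+o(\tau)$, and its centroid is $p$ because $\Psi(\lambda(\tau))=0$.
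\end{proof}

The hypothesis of the lemma is preserved by the enlargements it produces, and this lets us reach any volume.

\begin{proof}[Proof of Theorem \ref{thm:enlarge}]
Translate so that $p=0$. Consider the convex bodies $L$ such that
\[
 L\supseteq K,\qquad|L|\leq|K|+v,\qquad\int_Ly\,dy=\int_Ky\,dy.
\]
They contain a fixed ball and have bounded volume, so they are uniformly bounded. By the Blaschke selection theorem one of them, again called $L$, has maximal volume. For every non-zero linear $u$,
\[
 \frac{(\int_Lu)^2}{|L|\int_Lu^2}\leq\frac{(\int_Ku)^2}{|K|\int_Ku^2},
\]
since the numerators agree. By \eqref{eq:q}, $d_{U_L}(0)\leq d_{U_K}(0)$. If $|L|<|K|+v$, Lemma \ref{lem:local} would give a larger body in the same family. Hence $|L\setminus K|=v$, and $L\setminus K$ has centroid $0$.

We turn to sharpness. For $n=1$ the hypothesis says that $p$ is interior to $K$, and the conclusion fails for $p\notin K$ and small $v$. For odd $n\geq3$, let $K=\Delta$ be a simplex, and let $\sigma$ be the affine function equal to $1$ at half of the vertices and to $-1$ at the others. Then $u=\sigma-\frac2{n+1}$ satisfies \eqref{eq:ucond}. If $L\setminus\Delta$ has volume $v\le 1$ and centroid $p$, Lemma \ref{lem:rigid}(b) with $\delta=0$ gives $v\,u(p)\leq O(v^2)$. So the conclusion fails for small $v$ whenever $\sigma(p)>\frac2{n+1}$. Finally, $\E\sigma(U_\Delta)=0$ and $\Var\sigma(U_\Delta)=\frac1{n+2}$, so the infimum of $d_{U_\Delta}(p)$ over such $p$ is exactly $2\sqrt{n+2}/(n+1)$.
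\end{proof}

\end{document}
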